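# Exact semidefinite relaxations for quartic programs with a dimension-free convexity margin, and their failure in degree five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conic relaxation of a minimax convex polynomial program with semidefinite representable index set and cone is a small semidefinite program (SDP) when the data are SOS-convex. We show that in degree four a metric condition can replace SOS-convexity. Suppose that a quartic in $n$ variables is $\rho$-convex on the unit ball, where $\rho$ is at least $24$ times the supremum norm of its leading form. Then its minimization over the ball has an explicit SDP relaxation of order $O(n^2(\log\log n)^2)$ that is exact under every linear perturbation. The result extends to minimax programs built from finitely many such quartics. Moreover, a positive quartic form whose maximum on the sphere is at most $6/5$ of its minimum has a semidefinite representable epigraph of the same order, although it need not be a sum of squares.

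The degree cannot be raised. For some quintics, a relaxation that is exact under all linear perturbations has order at least $\exp(n^{\Omega(1)})$, even when $24$ is replaced by a small power of $n$. For minimax programs indexed by a Euclidean ball, such a lower bound already holds in degree three.

**Keywords** Polynomial optimization · Minimax programs · $\rho$-convexity · Semidefinite relaxations · Extension complexity

## 1 Introduction

Let $\mathcal U\subset\mathbb R^s$ be a nonempty compact convex set, $K\subset\mathbb R^m$ a closed convex cone, and $\mathbb B$ the Euclidean unit ball. Let $G$ be a polynomial mapping and $f(x,u):=f_0(x)+\sum_i u_if_i(x)$, where the $f_i$ are polynomials. We study the conic minimax problem

$$\inf_{x\in\mathbb B}\Big\{\max_{u\in\mathcal U}f(x,u)-\langle v,x\rangle : G(x)\in-K\Big\},\tag{P$_v$}$$

in which $v\in\mathbb R^n$ is a parameter. The functions $f(\cdot,u)$ and $\langle\lambda,G\rangle$ are convex on $\mathbb B$ for $u\in\mathcal U$ and for $\lambda$ in the dual cone $K^\oplus$.

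For globally convex data, Chuong and Vicente-Pérez [8], following [14], obtain exact relaxations of such problems by requiring the Lagrangian minus a constant to be a nonnegative polynomial. They call exactness *stable* when it persists under all linear perturbations. To turn their relaxation into an SDP, they assume SOS-convexity, as in [11, 16]; see also [9]. The question considered here is whether small, stably exact SDP relaxations exist without this algebraic hypothesis.

Curvature is known to give SDP representations of some finite size [11, 22], but those results provide no bound that is polynomial in $n$. Sufficient regularization can produce sums of squares [7]. However, by Blekherman's volume estimates [5], the amount needed for a general quartic form grows with the dimension. Meanwhile, a convex polynomial can be approximately minimized over a polyhedron in polynomial time [25], so computational hardness does not suggest an answer.

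We determine the degrees in which a convexity margin *independent of the dimension* guarantees a stably exact SDP relaxation of polynomial size. Recall that $h$ is $\rho$-convex when $h-\rho\|\cdot\|^2$ is convex.

* **Degree at most four.** Suppose that $h$ is $\rho$-convex on $\mathbb B$ and that its homogeneous part of degree four is bounded in absolute value by $\rho/24$ on $\mathbb B$. Then an explicit SDP of order $O(n^2(\log\log n)^2)$ is stably exact. Up to the iterated logarithm, this is the order used for SOS-convex quartics. The result covers $(\mathrm P_v)$ when $\mathcal U$ and $K$ are polyhedral and each of the finitely many resulting polynomials satisfies this condition (Theorem 3.1 and Corollary 3.2). Theorem 3.3 is a global version for forms.
* **Degree at least five.** There are instances in $2n$ variables, with margin a positive power of $n$, for which every stably exact relaxation has order at least $\exp(n^{1/23})$. For a fixed margin, even a small constant error requires this order. Globally convex sextic forms occur among the instances (Theorem 4.4).
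* **A ball as index set.** The same lower bound holds for some cubic data that are convex on $\mathbb B$. It persists if the relaxation only has to match the problem whose index set is shrunk by a small power of $n$ (Theorem 4.5).

The positive result comes from a new certificate. We adjoin $O(\log\log n)$ vector variables, obtained by iterating the trilinear map associated with the leading form. The symmetry of the form bounds the increment of each iterate in terms of its neighbors in the sequence. The resulting inequalities absorb a dimension-dependent constant at a doubly exponential rate. The certificate uses matrix multipliers of the kind considered in [23].

The lower bounds use factorizations [10] and the strategy of Lee, Raghavendra and Steurer [17] of approximating them by low-degree sums of squares. Exponential SDP lower bounds for combinatorial problems have recently been proved in [15, 20, 27]. We also use pseudo-calibration [4, 13] and a low-degree Gaussian calculation in the style of [3]. The new ingredient here is a planted Gaussian model attached to two nearby points, which is hard to detect from either point alone.

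Section 2 constructs the certificate. Section 3 derives the exact relaxations. Section 4 proves the lower bounds, and Section 5 states what remains open.

## 2 Preliminaries and a certificate for quartics

We write $S^r_+$ for the cone of positive semidefinite $r\times r$ matrices. Norms of vectors and tensors are Euclidean, and matrices carry the Frobenius norm unless stated otherwise. For a polynomial $h$, let $h^{[4]}$ be its homogeneous part of degree four, and put

$$\Delta_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

If $h$ is SOS-convex, then $\Delta_h(\cdot,y)$ is a sum of squares for every $y$ [1, 11]. By Banach's theorem [2], a symmetric multilinear form $T$ with $|T[x,\dots,x]|\le1$ on $\mathbb B$ satisfies $|T[x_1,\dots,x_d]|\le\prod_i\|x_i\|$.

A set is a *spectrahedral shadow of order $r$* if it is a projection of the solution set of finitely many linear equations and one $r\times r$ linear matrix inequality. The orders of several inequalities are added.

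Let $T$ be a symmetric $4$-linear form on $\mathbb R^n$ with $|T[x,x,x,x]|\le 1$ on $\mathbb B$. We denote by $T(a,b,c)$ the vector, and by $T(a,b)$ the symmetric matrix, obtained by fixing three or two arguments. Put

$$t_j:=32^{(3/2)^{j-1}}\quad(j\ge1),$$

and let $J$ be the least integer with $t_J\ge50n^4$. Thus $J=O(\log\log n)$. Introduce vector variables $p_0=x,p_1,\dots,p_J\in\mathbb R^n$, with the convention $p_{-2}=p_{-1}=p_0$.

**Definition 2.1** The convex cone $\mathcal M(T)\subset\mathbb R[p_0,\dots,p_J]$ is generated by the following polynomials:

1. squares of polynomials of degree at most two;
2. $(1-\|p_j\|^2)\,a^2$, where $0\le j\le J$ and $a$ is affine;
3. $\langle a,(I\pm T(p_i,p_j))a\rangle$, where $0\le i\le j\le J$, $j-i\le3$, and $a$ is a vector of affine polynomials;
4. $\langle a,\,p_j-T(p_{j-3},p_{j-2},p_{j-1})\rangle$, where $1\le j\le J$ and $a$ is a vector of affine polynomials.

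All these polynomials have degree at most four. The first family is described by one Gram matrix of order $O(J^2n^2)$. The next two need $O(J)$ Gram matrices of order $O(Jn^2)$, and the last spans a linear subspace. Hence $\mathcal M(T)$ is a spectrahedral shadow of order $O(J^2n^2)$.

For $x\in\mathbb B$, the recursion

$$p_j=T(p_{j-3},p_{j-2},p_{j-1})\tag{1}$$

produces vectors in $\mathbb B$, at which every generator is nonnegative. Consequently, *an element of $\mathcal M(T)$ that depends only on $x$ is nonnegative on $\mathbb B$*. We write $a\trianglelefteq b$ when $b-a\in\mathcal M(T)$.

**Proposition 2.1** (Dimension-free certificate) *For every fixed $y\in\mathbb B$,*

$$-\langle x-y,\;T(x,x,x)-T(y,y,y)\rangle\trianglelefteq 9\|x-y\|^2 .$$

*Proof* Let $q_j\in\mathbb B$ be the constant vectors produced by (1) from $q_{-2}=q_{-1}=q_0=y$. Put $d_j:=p_j-q_j$ and $s_j:=\|d_j\|^2$. Each $s_j$ belongs to $\mathcal M(T)$, and $s_{-2}=s_{-1}=s_0=\|x-y\|^2$. The symbol $\equiv$ denotes equality modulo the subspace spanned by the fourth family.

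Fix $1\le j\le J$ and let $\mathcal I:=\{j-3,j-2,j-1,j\}$. For distinct $i,l\in \mathcal I$, put

$$\gamma_{il}:=\tfrac12\big\langle d_i,\big(T(p_{\mathcal I\setminus\{i,l\}})+T(q_{\mathcal I\setminus\{i,l\}})\big)d_l\big\rangle,\qquad \kappa:=T[d_{j-3},d_{j-2},d_{j-1},d_j].$$

Every cubic $\phi$ in one variable satisfies $\phi(1)-\phi(0)=\frac12(\phi'(0)+\phi'(1))-\frac1{12}\phi'''$. Applying this along the segment from $q$ to $p$ gives

$$\big\langle d_i,\;T(p_{\mathcal I\setminus\{i\}})-T(q_{\mathcal I\setminus\{i\}})\big\rangle=\sum_{l\in \mathcal I\setminus\{i\}}\gamma_{il}-\frac\kappa2\qquad(i\in \mathcal I).\tag{2}$$

The last term does not depend on $i$, because $T$ is symmetric.

For a symmetric matrix $A$ we have

$$\|a\|^2+\|b\|^2+2\langle a,Ab\rangle=\tfrac12\langle a+b,(I+A)(a+b)\rangle+\tfrac12\langle a-b,(I-A)(a-b)\rangle .$$

The matrices $T(q_i,q_l)$ have operator norm at most one. The first and third families therefore give

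$$\pm2\gamma_{il}\trianglelefteq t\,s_i+t^{-1}s_l\qquad(t>0).\tag{3}$$

We claim that, with $s_{J+1}:=0$,

$$s_j\trianglelefteq t_j^{-1}s_{j+1}+3s_{j-1}+3s_{j-2}+(t_j+2)s_{j-3}\qquad(1\le j\le J).\tag{4}$$

Suppose first that $j<J$. The left side of (2) is congruent to $s_j$ for $i=j$, and to $\langle d_{j-3},d_{j+1}\rangle$ for $i=j-3$. Subtracting the two identities eliminates $\kappa$:

$$s_j\equiv\langle d_{j-3},d_{j+1}\rangle+\gamma_{j,j-1}+\gamma_{j,j-2}-\gamma_{j-3,j-1}-\gamma_{j-3,j-2}.$$

For $l\in\{j-1,j-2\}$, relation (3) gives $\gamma_{jl}\trianglelefteq\frac14s_j+s_l$ and $-\gamma_{j-3,l}\trianglelefteq\frac12(s_{j-3}+s_l)$. Also $2\langle d_{j-3},d_{j+1}\rangle\trianglelefteq t_js_{j-3}+t_j^{-1}s_{j+1}$. These estimates imply (4).

Now let $j=J$. Viewed as an $n^2\times n^2$ matrix, $T$ has operator norm at most $n^2$. Hence

$$\tfrac1{20}s_Js_{J-1}+20n^4s_{J-2}s_{J-3}+2\kappa$$

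is a positive semidefinite quadratic form in $d_J\otimes d_{J-1}$ and $d_{J-2}\otimes d_{J-3}$, and so it lies in $\mathcal M(T)$. The identity

$$4-s_l=2(1-\|p_l\|^2)+2(1-\|q_l\|^2)+\|p_l+q_l\|^2$$

shows that $s_is_l\trianglelefteq4s_i$. Thus $-\kappa/2\trianglelefteq\frac1{20}s_J+20n^4s_{J-3}$. In (2) with $i=J$, use also

$$\gamma_{Jl}\trianglelefteq\tfrac15s_J+\tfrac54s_l\quad(l=J-1,J-2),\qquad \gamma_{J,J-3}\trianglelefteq\tfrac1{20}s_J+5s_{J-3}.$$

We obtain $s_J\trianglelefteq\frac52(s_{J-1}+s_{J-2})+(10+40n^4)s_{J-3}$. This implies (4), since $t_J\ge50n^4$.

Define $w_1:=1$ and $w_{j+1}:=2w_j/t_j$. Multiply (4) by $w_j$ and sum over $j$. For $i\ge1$, the last three terms of (4) contribute to the coefficient of $s_i$ at most

$$w_i\Big(\frac6{t_i}+\frac{12}{t_it_{i+1}}+\frac{8(t_{i+3}+2)}{t_it_{i+1}t_{i+2}}\Big)=w_i\big(6t_i^{-1}+12t_i^{-5/2}+8t_i^{-11/8}+16t_i^{-19/4}\big)\le\frac{w_i}3 .$$

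The first term contributes $w_i/2$ if $i\ge2$, and nothing if $i=1$. The coefficient of $s_0$ is at most

$$(t_1+8)+w_2(t_2+5)+w_3(t_3+2)<54 .$$

After discarding nonnegative multiples of the $s_i$, we get $\frac23s_1\trianglelefteq54s_0$, that is, $s_1\trianglelefteq81s_0$. Finally,

$$-2\langle d_0,T(x,x,x)-T(y,y,y)\rangle\equiv-2\langle d_0,d_1\rangle\trianglelefteq9s_0+\tfrac19s_1\trianglelefteq18s_0 .\qquad\square$$

**Definition 2.2** A polynomial $h$ of degree at most four is *admissible*, with modulus $\rho\ge0$, if

$$\nabla^2h(x)\succeq2\rho I\quad\text{and}\quad24\,|h^{[4]}(x)|\le\rho\qquad\text{for all }x\in\mathbb B .$$

Let $T$ be the symmetric $4$-linear form of $24h^{[4]}/\rho$, with $T=0$ if $\rho=0$. We denote by $\mathcal C(h)$ the set of polynomials in $x$ alone that can be written as an element of $\mathcal M(T)$ plus a sum of terms $\langle a,(\nabla^2h(x)-2\rho I)a\rangle$, with $a$ affine in $x$.

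No bound is imposed on the lower-degree parts of $h$. In particular, every cubic that is convex on $\mathbb B$ is admissible. The cone $\mathcal C(h)$ is a spectrahedral shadow of order $O(n^2(\log\log n)^2)$, and its elements are nonnegative on $\mathbb B$. Its description is written down directly from $\rho$ and the coefficients of $h$.

**Corollary 2.2** (Certificates for all tangent inequalities) *If $h$ is admissible, then $\Delta_h(\cdot,y)\in\mathcal C(h)$ for every $y\in\mathbb B$.*

*Proof* Put $z:=x-y$. Taylor expansion at $y$ gives

$$\Delta_h(x,y)=\tfrac13\langle z,\nabla^2h(y)z\rangle+\tfrac16\langle z,\nabla^2h(x)z\rangle-h^{[4]}(z).\tag{5}$$

The argument used for (2) gives

$$T[z,z,z,z]=3T[x,x,z,z]+3T[y,y,z,z]-2\langle z,T(x,x,x)-T(y,y,y)\rangle .\tag{6}$$

By Proposition 2.1, $T[z,z,z,z]\trianglelefteq24\|z\|^2$, and so $h^{[4]}(z)\trianglelefteq\rho\|z\|^2$. Now rewrite (5) as

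$$\tfrac13\langle z,(\nabla^2h(y)-2\rho I)z\rangle+\tfrac16\langle z,(\nabla^2h(x)-2\rho I)z\rangle+\big(\rho\|z\|^2-h^{[4]}(z)\big).$$

Each summand belongs to $\mathcal C(h)$. □

## 3 Exact SDP relaxations for conic minimax quartic programs

Let $h_1,\dots,h_M$, $M\ge1$, be admissible. Denote by $\mathcal H$ the convex cone generated by these polynomials and all SOS-convex polynomials of degree at most four. Put $\mathcal C:=\sum_i\mathcal C(h_i)$. We associate with $(\mathrm P_v)$ the relaxation

$$\sup_{u,\lambda,\mu}\big\{\mu: f(\cdot,u)+\langle\lambda,G\rangle-\langle v,\cdot\rangle-\mu\in\mathcal C,\ u\in\mathcal U,\ \lambda\in K^\oplus\big\}.\tag{R$_v$}$$

**Theorem 3.1** (Stable exact SDP relaxation) *Assume that $(\mathrm P_v)$ is feasible, and that $f(\cdot,u)\in\mathcal H$ and $\langle\lambda,G\rangle\in\mathcal H$ for all $u\in\mathcal U$ and $\lambda\in K^\oplus$. Then*

$$\min(\mathrm P_v)=\sup(\mathrm R_v)\qquad\text{for every }v\in\mathbb R^n .$$

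*The supremum is attained if $G(x_0)\in-\operatorname{int}K$ for some $x_0\in\mathbb B$. If $\mathcal U$ and $K^\oplus$ are spectrahedral shadows of total order $r_0$, then $(\mathrm R_v)$ is an SDP of order $r_0+O(Mn^2(\log\log n)^2)$.*

*Proof* We first show that $L\in\mathcal H$ belongs to $\mathcal C$ if and only if it is nonnegative on $\mathbb B$. One direction has already been noted. For the other, let $y$ minimize $L$ on $\mathbb B$. There is $\nu\ge0$ with $\nabla L(y)=-2\nu y$ and $\nu(1-\|y\|^2)=0$. Therefore

$$L(x)=L(y)+\Delta_L(x,y)+\nu\|x-y\|^2+\nu(1-\|x\|^2).$$

The map $L\mapsto\Delta_L$ is linear. Corollary 2.2 and the corresponding property of SOS-convex polynomials thus give $\Delta_L(\cdot,y)\in\mathcal C$. The other three terms also lie in $\mathcal C$.

Affine functions belong to $\mathcal H$. Consequently,

$$\sup(\mathrm R_v)=\sup_{u\in\mathcal U,\,\lambda\in K^\oplus}\ \min_{x\in\mathbb B}\big\{f(x,u)+\langle\lambda,G(x)\rangle-\langle v,x\rangle\big\}.$$

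Since $\mathbb B$ is compact, Sion's theorem [24] allows us to exchange the supremum and the minimum. This gives $\min(\mathrm P_v)$.

The inner minimum is continuous in $(u,\lambda)$. If $G(x_0)\in-\operatorname{int}K$, then $\langle\lambda,G(x_0)\rangle\le-c\|\lambda\|$ on $K^\oplus$ for some $c>0$. The superlevel sets of the inner minimum are then compact, and the supremum is attained. The bound on the order follows from Section 2. □

**Corollary 3.2** (Polyhedral data) *Let $\mathcal U=\operatorname{conv}\{u^1,\dots,u^l\}$ and $K=\{w:\langle a^j,w\rangle\ge0,\ j=1,\dots,q\}$. Suppose that $(\mathrm P_v)$ is feasible and that all $f(\cdot,u^i)$ and $\langle a^j,G\rangle$ are admissible. Then $(\mathrm P_v)$ has an SDP relaxation of order $O((l+q)n^2(\log\log n)^2)$ that is exact for every $v$, with no constraint qualification.*

*Proof* Take these $l+q$ polynomials as $h_1,\dots,h_M$ in Theorem 3.1. □

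For a ball of radius $R$ with arbitrary center, a change of variables turns admissibility into the condition $\rho\ge24R^2\max_{\mathbb B}|h^{[4]}|$. For forms, homogeneity removes the ball altogether.

**Theorem 3.3** (Quartic forms of small oscillation) *Let $f$ be a quartic form on $\mathbb R^n$ such that*

$$0<\max_{\|x\|=1}f(x)\le\tfrac65\min_{\|x\|=1}f(x).$$

*Then $f$ is convex. Its sublevel sets and its epigraph are spectrahedral shadows of order $O(n^2(\log\log n)^2)$.*

*Proof* After scaling, $f=11\|x\|^4+g$ with $|g|\le1$ on $\mathbb B$. Let $T$ be the symmetric form of $g$. Then $\nabla^2f(x)\succeq(44-12)\|x\|^2I$, so $f$ is convex. The convex body $X:=\{f\le10\}$ is contained in $\mathbb B$.

Let $y\in\partial X$ and $z:=x-y$. Equations (5) and (6) give

$$\Delta_g(x,y)=T[y,y,z,z]-T[x,x,z,z]+2\langle z,T(x,x,x)-T(y,y,y)\rangle .$$

By Proposition 2.1, $\Delta_g(\cdot,y)+20\|z\|^2\in\mathcal M(T)$. Moreover,

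$$\Delta_{\|\cdot\|^4}(x,y)=(\|x\|^2-\|y\|^2)^2+2\|y\|^2\|z\|^2 .$$

Since $\|y\|^4\ge5/6$, we have $22\|y\|^2>20$. Hence $\Delta_f(\cdot,y)\in\mathcal M(T)$.

We claim that the polar of $X$ is

$$X^\circ=\{v:\ 1-\langle v,\cdot\rangle+\lambda(f-10)\in\mathcal M(T)\text{ for some }\lambda\ge0\}.$$

The right side is contained in $X^\circ$ because $X\subset\mathbb B$. Conversely, let $v\in X^\circ$, and let $y\in\partial X$ maximize $\langle v,\cdot\rangle$ on $X$. Then $v=\lambda\nabla f(y)$ for some $\lambda\ge0$, and the displayed polynomial equals $1-\langle v,y\rangle+\lambda\Delta_f(\cdot,y)$. This proves the claim.

A convex body with the origin in its interior is a spectrahedral shadow of the same order as its polar [10]. Thus $X$ has the required order. As $X$ is bounded, homogenizing its description yields a description of $\{(x,s):s\ge0,\ x\in sX\}$. Adjoining $10s^4\le\tau$, which takes two blocks of order two, describes the epigraph. □

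**Example 3.1** Consider the quartic forms $g$ of mean zero on the sphere, with volume normalized by the $L^2$ unit ball. Blekherman [5] shows that the set defined by $|g|\le1$ on $\mathbb B$ has volume radius at least $cn^{-1/2}$. The set for which $\|x\|^4+g$ is a sum of squares has volume radius at most $Cn^{-1}$.

For large $n$, most of the forms $f=11\|x\|^4+g$ with $g$ in the first set are therefore not sums of squares. For such $f$, no polynomial $f-\langle v,\cdot\rangle-\mu$ is a sum of squares, so the usual relaxation of the unconstrained problem has value $-\infty$ for every $v$. Theorem 3.3 gives an exact SDP of nearly the same order.

## 4 Lower bounds for higher degrees and for ellipsoidal index sets

The lower bounds allow arbitrary SDPs, whose coefficients may depend on the problem in any way.

**Definition 4.1** For a function $F$ on a set $Z$, put $\operatorname{val}_F(v):=\inf_{z\in Z}\{F(z)-\langle v,z\rangle\}$. An *SDP relaxation of order $r$* for $F$ is a function $\psi$ of one of the following two forms, where $S$ is a spectrahedral shadow of order $r$:

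* $\psi(v)=\sup\{\mu:(v,\mu)\in S\}$, where $\psi\le\operatorname{val}_F$;
* $\psi(v)=\inf\{\tau-\langle v,z\rangle:(z,\tau)\in S\}$, where $S\supset\operatorname{epi}F$.

The first form includes $(\mathrm R_v)$ and the sum-of-squares relaxations. The second includes moment relaxations and semidefinite representations of the epigraph.

### 4.1 Factorizations and their approximation

A matrix $(M_{ij})$, possibly infinite, has a *factorization of order $r$* if $M_{ij}=\operatorname{Tr}(P_iQ_j)$ with $P_i,Q_j\in S^r_+$. The following lemma is a version of the factorization theorem in [10].

**Lemma 4.1** *Let $\psi$ be an SDP relaxation of order $r$ for $F$. Suppose that $z_i\in Z$, $\tau_i\ge F(z_i)$ and $\mu_j<\psi(v_j)$. Then $(\tau_i-\langle v_j,z_i\rangle-\mu_j)_{ij}$ has a factorization of order $r+2$.*

*Proof* An affine function that is nonnegative on a nonempty spectrahedron $\{w:\mathcal A(w)\succeq0\}$ agrees there with $\operatorname{Tr}(P\mathcal A(w))+c$ for some $P\succeq0$ and $c\ge0$. To see this, restrict $w$ to the affine hull, compress $\mathcal A$ to its range at a relative interior point, and apply conic duality under strict feasibility.

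For a relaxation of the first form, apply this to a description of $\{(v,\mu):(v,\mu')\in S\text{ for some }\mu'\ge\mu\}$. This set has order $r+1$ and contains all $(v_j,\mu_j)$, and each function $\tau_i-\langle v,z_i\rangle-\mu$ is nonnegative on it. For the second form, use the points $(z_i,\tau_i)\in S$ and the functions $\tau-\langle v_j,z\rangle-\mu_j$. □

Let $\Omega$ be a discrete cube with the uniform measure, or a Euclidean space with the standard Gaussian measure. Let $\Pi_j$ be the projection onto Walsh or Hermite degree $j$, and let $\mathsf N_t:=\sum_je^{-jt}\Pi_j$ be the noise semigroup. We use three standard facts.

* For $t\ge0$, $\mathsf N_th(x)=\mathbb E\,h(\xi(x))$ for a random affine map $\xi$, and $\mathsf N_t$ preserves the mean [19]. Hence $\mathsf N_t$ preserves SOS matrix polynomials of degree at most $2d$.
* For $p\ge2$, $\|\Pi_jh\|_p\le(p-1)^{j/2}\|\Pi_jh\|_2$ [19].
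* For complex $z$ with $|\arg z|\le\pi/4$, $\mathsf N_z$ is a contraction on $L^4$. This is Stein's interpolation between $L^2$ and $L^\infty$ [26, Chap. III].

The next lemma plays the role of the approximation step in [17]. Its scalar part is a tail estimate of the type found in [18], and its matrix inequality is of Powers–Størmer type [21]. We include a proof and make no priority claim relative to the methods of [15, 20, 27].

**Lemma 4.2** (Approximation by SOS matrices) *Let $P:\Omega\to S^r_+$ be measurable, with $P\preceq I$. Let $0<t\le1$, and let $L\ge1$ be an integer with $r\le e^L$. Put $d:=\lceil1536L^3t^{-2}\rceil$. Then there is an SOS matrix polynomial $\Sigma$ of degree at most $2d$ with $\|\mathsf N_tP-\Sigma\|_2\le e^{-L}$.*

*Proof* We first prove that, for real $h\in L^4$ and $0<\tau\le1$,

$$\operatorname{dist}_{L^4}\big(\mathsf N_\tau h,\ \{\text{polynomials of degree}\le d\}\big)\le e^{-d\tau^2/4}\|h\|_4 .\tag{7}$$

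By density, we may assume that $h$ is a polynomial with $\|h\|_4=1$. Let $g\in L^{4/3}$ have norm one and annihilate the polynomials of degree at most $d$. The entire function $\phi(z):=\mathbb E[g\,\mathsf N_zh]$ is bounded by $1$ for $|\arg z|\le\pi/4$. For $\operatorname{Re}z=2$, it is bounded by $\sum_{j>d}(\sqrt3e^{-2})^j\le e^{-d}$. Hence $|\phi(z)e^{dz^2/4}|\le1$ on the boundary of the triangle $\{|\arg z|\le\pi/4,\ \operatorname{Re}z\le2\}$. The maximum principle and the Hahn–Banach theorem give (7).

Put $N:=8L$ and $\tau:=t/N$, and define

$$P_0:=P,\qquad A_j:=P_j^{1/2},\qquad P_{j+1}:=\mathsf N_\tau P_j-(\mathsf N_\tau A_j)^2 .$$

Each $P_{j+1}$ is a conditional variance, so $0\preceq P_{j+1}\preceq I$. We claim that $\|P_{j+1}\|_2^2\le\frac12\|P_j\|_2^2$.

For $A,Y\succeq0$ one has $\operatorname{Tr}(A-Y)^4\le\|A^2-Y^2\|^2$. Indeed, a unit eigenvector $w$ of $A-Y$ with eigenvalue $\lambda$ satisfies

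$$|\langle w,(A^2-Y^2)w\rangle|=|\lambda|\,\langle w,(A+Y)w\rangle\ge\lambda^2 .$$

Fix $x$, let $A:=A_j(\xi(x))$, and put $Y:=(\mathbb EA^2)^{1/2}$ and $V:=P_{j+1}(x)$. Then $V\preceq\mathbb E(A-Y)^2$ and $V\preceq Y^2$. Therefore

$$\|V\|^2\le\mathbb E\operatorname{Tr}(A-Y)^4\le\mathbb E\|A^2\|^2-\|Y^2\|^2\le\mathbb E\|A^2\|^2-\|V\|^2 .$$

Averaging over $x$ proves the claim. In particular, $\|P_N\|_2\le2^{-4L}\sqrt r\le e^{-L}/2$.

Telescoping gives

$$\mathsf N_tP=P_N+\sum_{j<N}\mathsf N_{(N-1-j)\tau}\big[(\mathsf N_\tau A_j)^2\big].$$

By (7), there are symmetric matrix polynomials $B_j$ of degree at most $d$ whose entries are within $e^{-6L}$ of those of $\mathsf N_\tau A_j$ in $L^4$. Since $0\preceq\mathsf N_\tau A_j\preceq I$, we get $\|(\mathsf N_\tau A_j)^2-B_j^2\|_2\le3re^{-6L}$. Thus $\Sigma:=\sum_{j<N}\mathsf N_{(N-1-j)\tau}[B_j^2]$ has error at most $e^{-L}/2+24Le^{-5L}\le e^{-L}$. □

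### 4.2 A matrix without small factorizations

Fix $k\ge3$. In this subsection, $C$ and $c$ denote positive constants that depend only on $k$. Put $\mathcal Q:=\{\pm n^{-1/2}\}^n$ and

$$\gamma_0:=\frac1{100(k+9)},\qquad\eta:=\frac2n\big\lceil n^{1-\gamma_0}\big\rceil,\qquad\delta:=\begin{cases}\sqrt\eta/4,&k=3,\\[2pt]1/3,&k\ge4.\end{cases}$$

**Proposition 4.3** *There is $C_0=C_0(k)\ge1$ such that the following holds for all large $n$. Let $\iota\in\{0,1\}$, and let $\beta,B\ge0$ satisfy $\beta+2B\eta\le\delta/10$. Then there is a $k$-linear map $(\mathbb R^n)^k\to\mathbb R^n$ of operator norm at most $C_0$, with diagonal $H$, such that the matrix*

$$M(x;y,u):=\beta+B\|x-y\|^2-\big\langle u,\;H(x)-H(y)-\iota\,DH(y)(x-y)\big\rangle\tag{8}$$

*has no factorization of order at most $\exp(n^{1/22})$. Its rows are indexed by $x\in\mathcal Q$ and its columns by $(y,u)\in\mathcal Q\times2\mathbb B$.*

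*Proof* Let $(\zeta_i,\Gamma_i)$, $1\le i\le n$, be independent standard Gaussian vectors in $\mathbb R\oplus(\mathbb R^n)^{\otimes k}$. Put

$$u:=n^{-1/2}\zeta,\qquad H(x):=n^{-1/2}\big(\langle\Gamma_i,x^{\otimes k}\rangle\big)_{i\le n}.$$

Call $\Gamma$ *good* if the associated $k$-linear map has norm at most $C_0$. On fixed unit vectors, the corresponding $(k+1)$-linear form is Gaussian with variance $1/n$. A union bound over $1/(2k+2)$-nets shows that, for a suitable $C_0$, $\Gamma$ is good with probability at least $1-e^{-n}$. The event

$$\mathcal G:=\{\Gamma\text{ is good and }\|u\|\le2\}$$

therefore has probability at least $1-e^{-cn}$. On this event, $|M|\le C/\eta\le n$.

Call $x,y\in\mathcal Q$ *neighbors* if they differ in exactly $\eta n/2$ coordinates. Then $\langle x,y\rangle=1-\eta$ and $\|x-y\|^2=2\eta$. The symbols $\mathbb E_{x|y}$ and $\mathbb E_{y|x}$ denote averages over neighbors.

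*Step 1: a Gaussian law for each pair of neighbors.* Put $v(s):=y+s(x-y)$ and $\sigma:=2s-1$. Let $E$ be the space of symmetric $k$-tensors over $\operatorname{span}(x,y)$. We identify $\omega\in E$ with the polynomial $\omega(s):=\langle\omega,v(s)^{\otimes k}\rangle$. This is an isomorphism onto the polynomials of degree at most $k$. The vectors $(x+y)/(2-\eta)$ and $(x-y)/\eta$ pair with $v(s)$ to give $1$ and $\sigma$. A polynomial with bounded coefficients therefore corresponds to a tensor of norm at most $C\eta^{-k/2}$.

In the same way, symmetric operators on $E$ correspond to symmetric kernels in $(s,s')$. We write $a\otimes b$ for $a(s)b(s')$. For large $n$, the identity operator corresponds to

$$\big(1-\tfrac\eta2+\tfrac\eta2\,\sigma\otimes\sigma\big)^k\succeq\tfrac12\,(1\otimes1+\eta\,\sigma\otimes\sigma).\tag{9}$$

We construct $\omega\in E$ and a symmetric operator $A^\circ$ on $E$ with three properties:

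(a) $\omega(s)=O(s^3)$ at $0$, and $\omega(1)=1$;

(b) the kernel of $A^\circ$ and its partial derivatives of order at most two vanish at $(0,0)$ and at $(1,1)$;

(c) $I+A^\circ\succeq\delta^2\,\omega\otimes\omega$.

For $k=3$, put $a:=\sigma^3-2\sigma$ and $b:=\sigma^2+2$, and take

$$\omega:=s^3,\qquad A^\circ:=\frac\eta{12}\big(a\otimes a+b\otimes b-5\,\sigma\otimes\sigma-5\cdot1\otimes1\big).$$

At $\sigma=\sigma'=1$, the bracket has value $1+9-10=0$. Its derivatives $\partial_\sigma$, $\partial_\sigma^2$ and $\partial_\sigma\partial_{\sigma'}$ are $-1+6-5$, $-6+6$ and $1+4-5$, which all vanish. Symmetry and parity give (b). By (9),

$$I+A^\circ\succeq\frac\eta{12}(a\otimes a+b\otimes b+\sigma\otimes\sigma+1\otimes1).$$

Since $\omega=(a+3b+5\sigma-5)/8$ and $1+9+25+25<64$, the Cauchy–Schwarz inequality gives (c).

For $k\ge4$, put $\varphi:=6s^2-8s^3+3s^4$, and take

$$\omega:=4s^3-3s^4,\qquad A^\circ:=\tfrac14(\omega\otimes\omega+\varphi\otimes\varphi-\omega\otimes1-1\otimes\omega).$$

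Property (b) is immediate at $(0,0)$. At $(1,1)$ it follows from $\omega-1=O((1-s)^2)$ and $\varphi-1=O((1-s)^3)$. By (9),

$$I+A^\circ\succeq\tfrac18\,\omega\otimes\omega+\tfrac18(\omega-2)\otimes(\omega-2)+\tfrac14\,\varphi\otimes\varphi,$$

which proves (c).

Extend $A^\circ$ by zero on $E^\perp$, and put

$$A:=\begin{pmatrix}0&\delta\omega^\top\\ \delta\omega&A^\circ\end{pmatrix}.$$

Then $I+A\succeq0$ and $\|A\|\le C\eta^{-k}$. Let $\pi_{xy}$ be the law under which the $(\zeta_i,\Gamma_i)$ are independent centered Gaussian vectors with covariance $I+A$. Under this law, $\langle u,H(v(s))\rangle$ has mean $\delta\omega(s)$. By (a),

$$\mathbb E_{\pi_{xy}}\big\langle u,H(x)-H(y)-\iota DH(y)(x-y)\big\rangle=\delta .\tag{10}$$

All other expectations over $(\zeta,\Gamma)$ below refer to the standard Gaussian law.

*Step 2: low-degree estimates.*Set
$$L_1:=\lceil2n^{1/22}\rceil,\qquad d_1:=\lceil1536L_1^3\eta^{-4}\rceil .$$
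Let $R\le(n+1)^{2d_1}$ be the number of Walsh characters of degree at most $2d_1$ on $\mathcal Q$. Set
$$L_2:=\lceil\log(nR)\rceil,\qquad d_2:=1536L_2^3,\qquad\theta:=C\eta^{-k-2}(d_2/n)^{1/4},$$
where $C$ is sufficiently large. The choice of $\gamma_0$ gives

$$(L_2\theta)^4=O\big(\eta^{-4k-36}n^{-1/22}\log^7n\big)\to0,\qquad d_2\log n=o(n).\tag{11}$$

Let $\ell^{(i)}_{xy}$ be the element of the Hermite space of degree $2i$ that represents integration against $\pi_{xy}$ on that space. Odd Hermite polynomials have mean zero under $\pi_{xy}$, and $\ell^{(0)}_{xy}=1$. By the Hermite generating function, $\ell^{(i)}_{xy}$ is homogeneous of degree $i$ in $A$. For two pairs with matrices $A$ and $\tilde A$,

$$\sum_{i\ge0}t^{2i}\langle\ell^{(i)},\tilde\ell^{(i)}\rangle=\det(I-t^2A\tilde A)^{-n/2}.\tag{12}$$

Indeed, for small $t$, both sides equal the inner product of the likelihood ratios for the covariances $I+tA$ and $I+t\tilde A$. Suppose that $A\tilde A$ has spectral radius at most $\lambda$. Its rank is at most $k+2$, so for $1\le i\le n$,

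$$|\langle\ell^{(i)},\tilde\ell^{(i)}\rangle|\le\binom{(k+2)n+i-1}{i}\lambda^i\le(Cn\lambda/i)^i .\tag{13}$$

Fix $y$, and let $x,\tilde x$ be independent random neighbors of $y$. Let $\nu,\tilde\nu$ be their normalized components orthogonal to $y$, and put $q:=\langle\nu,\tilde\nu\rangle$. The normalized symmetrizations of $y^{\otimes(k-j)}\otimes\nu^{\otimes j}$, $0\le j\le k$, form an orthonormal basis of $E$. Give the $j$-th vector *level* $j$, and give the $\zeta$-coordinate level $0$.

By (a) and (b), the entries of $A$ vanish whenever the two levels sum to at most two. The matrix of inner products between this basis and the one for $\tilde x$ is $W:=\operatorname{diag}(q^{\text{level}})$. In these coordinates, $A\tilde A$ has the same nonzero eigenvalues as $AW\tilde AW$. Both $|W|^{1/2}A|W|^{1/2}$ and its counterpart for $\tilde A$ have norm at most $C\eta^{-k}|q|^{3/2}$. We may therefore take $\lambda=C\eta^{-2k}|q|^3$.

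Let $X$ count the coordinates flipped in both $x$ and $\tilde x$. Then

$$q=\frac{4(X-\mathbb EX)}{n(2\eta-\eta^2)}.$$

The variable $X$ is hypergeometric, so $\mathbb P(|X-\mathbb EX|\ge s)\le2e^{-2s^2/n}$ by [12]. Hence $\mathbb E|q|^{3i}\le(Ci/(\eta^2n))^{3i/2}$. Together with (13), this gives

$$\mathbb E_{x,\tilde x|y}\,\big|\langle\ell^{(i)}_{xy},\ell^{(i)}_{\tilde xy}\rangle\big|\le\theta^{2i}\qquad(0\le i\le d_2).\tag{14}$$

Integrating out $\zeta$ replaces $A$ by $A^\circ$. Since (b) also holds at $(1,1)$, the same argument with $x$ fixed gives

$$\big\|\mathbb E_{y|x}\mathbb E_\zeta\,\ell^{(i)}_{xy}\big\|_{L^2(\Gamma)}\le\theta^i\qquad(0\le i\le d_2).\tag{15}$$

*Step 3: positive functionals.* Put

$$\ell^\circ_{xy}:=\sum_{i\le d_2}\ell^{(i)}_{xy},\qquad\ell_{xy}:=\mathsf N_1\ell^\circ_{xy}.$$

Let $\chi(x)$ be the vector of the $R$ characters. Consider the following matrix function of $(\zeta,\Gamma)$:

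$$Y_y:=\mathbb E_{x|y}\big[\ell^\circ_{xy}\,\chi(x)\chi(x)^\top\big].$$

By (14), $\|Y_y\|_2\le2R$. Let $P$ be the spectral projection onto the negative eigenspaces of $\mathsf N_1Y_y$, and put $b_y:=-\operatorname{Tr}(P\,\mathsf N_1Y_y)\ge0$.

Apply Lemma 4.2 to $P$, with $t=1$ and $L=L_2$. The resulting $\Sigma$ has degree at most $2d_2$, so

$$\mathbb E\operatorname{Tr}(Y_y\Sigma)=\mathbb E_{x|y}\,\mathbb E_{\pi_{xy}}\big[\chi(x)^\top\Sigma\,\chi(x)\big]\ge0 .$$

Since $\mathsf N_1$ is self-adjoint, it follows that

$$\mathbb E\,b_y\le2Re^{-L_2}\le2/n .\tag{16}$$

For each $(y,\zeta,\Gamma)$, define a linear functional on the functions on $\mathcal Q$ by

$$\Lambda(h):=\mathbb E_{x|y}[\ell_{xy}h(x)]+b_y\,\mathbb E_{x\in\mathcal Q}h(x).$$

Its moment matrix is $\mathsf N_1Y_y+b_yI\succeq0$. Thus $\Lambda(h^2)\ge0$ whenever $\deg h\le2d_1$.

Put $m_\Gamma(x):=\mathbb E_{y|x}\mathbb E_\zeta\ell_{xy}$ and $p:=L_2$. Hypercontractivity, (15) and (11) give $\|m_\Gamma(x)\|_{L^p(\Gamma)}\le\sum_i(p\theta)^i\le2$ for each $x$. Therefore

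$$C_\Gamma:=e\|m_\Gamma\|_{L^p(\mathcal Q)}+\mathbb E_{y,\zeta}\,b_y$$

satisfies $\mathbb EC_\Gamma\le7$. If $\deg h\le2d_1$, then $\|h^2\|_\infty\le R\|h\|_2^2$, and so $\|h^2\|_{p/(p-1)}\le R^{1/p}\|h\|_2^2\le e\|h\|_2^2$. Hölder's inequality yields $\mathbb E_{y,\zeta}\Lambda(h^2)\le C_\Gamma\|h\|_2^2$.

For a vector-valued $V$ of degree at most $2d_1$, positivity gives $\|\Lambda(V)\|^2\le\Lambda(1)\Lambda(\|V\|^2)$. Consequently,

$$\mathbb E_{y,\zeta}\|\Lambda(V)\|\le C_\Gamma\|V\|_2 .\tag{17}$$

*Step 4: conclusion.* Suppose that every good $\Gamma$ admits a factorization $M=\operatorname{Tr}(P(x)Q(y,u))$ of order $r\le\exp(n^{1/22})$. Fix such a $\Gamma$.

We rescale the factorization, as in [6]. Restrict it to the sum of the ranges of the $P(x)$. By a congruence, make the matrix of largest determinant in $\operatorname{conv}\{P(x)\}$ equal to $I$. First-order optimality gives $\operatorname{Tr}P(x)\le r$. Since $I\in\operatorname{conv}\{P(x)\}$, we also have $\operatorname{Tr}Q\le\max M\le n$. After a scalar rescaling, $P\preceq I$ and $\operatorname{Tr}Q\le rn$.

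Apply Lemma 4.2 on $\mathcal Q$, with $t=\eta^2$ and $L=L_1$. Let $E_0$ be the projection of $\mathsf N_tP-\Sigma$ onto degrees at most $2d_1$, so that $\|E_0\|_2\le e^{-L_1}$. Since $M$ has degree at most $k$ in $x$,

$$\mathsf N_tM=\operatorname{Tr}(\Sigma Q)+\operatorname{Tr}(E_0Q).$$

On $\mathcal Q$, the function $\|x-y\|^2$ is affine in $x$. Hence

$$M-\mathsf N_tM=\langle a(y,u),V\rangle,\qquad V:=(x-\mathsf N_tx,\ H-\mathsf N_tH),$$

where $\|a(y,u)\|\le C/\eta$ and $\|V\|_2\le C\eta^2$. As $\Lambda(\operatorname{Tr}(\Sigma Q))\ge0$, we obtain, for $\|u\|\le2$,

$$\Lambda(M)\ge-rn\|\Lambda(E_0)\|-C\eta^{-1}\|\Lambda(V)\| .$$

Apply (17), and then average over the good $\Gamma$. This gives

$$\mathbb E[\mathbf 1_{\mathcal G}\Lambda(M)]\ge-7(n^{-1}+C\eta)=-o(\delta).\tag{18}$$

We now compute the same expectation directly. The last term of (8) is bilinear in $(\zeta,\Gamma)$, and so it has Hermite degree exactly two. By (10), for every pair of neighbors,

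$$\mathbb E[\ell_{xy}M]=\beta+2B\eta-e^{-2}\delta\le-\delta/30 .$$

By (13), $\|\ell_{xy}\|_2\le n^{Cd_2}$. Removing the complement of $\mathcal G$ changes this expectation by at most

$$\|\ell_{xy}\|_2\,\|M\|_4\,\mathbb P(\mathcal G^c)^{1/4}\le n^{Cd_2}e^{-cn},$$

which is $o(\delta)$ by (11). By (16), the term involving $b_y$ contributes at most $C/(n\eta)=o(\delta)$. Thus $\mathbb E[\mathbf 1_{\mathcal G}\Lambda(M)]\le-\delta/30+o(\delta)$, which contradicts (18). □

### 4.3 Applications to scalar and minimax programs

We first show that the degree in Section 3 cannot be increased, even if the margin grows with the dimension.

**Theorem 4.4** (Failure from degree five on) *Let $d\ge5$. Let $p=2$, or let $p=d$ with $d$ even. There are $\gamma,c>0$, depending only on $d$, with the following property for all large $n$ and all $d^2\le\rho\le n^\gamma$. There is a form $g$ of degree $d$ on $\mathbb R^{2n}$, with $|g|\le1$ on $\mathbb B$, such that*

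$$F(z):=\rho\|z\|^p+g(z)\qquad(z\in\mathbb B)$$

*is convex, and every SDP relaxation $\psi$ for $F$ with $\psi\ge\operatorname{val}_F-c/\rho$ has order at least $\exp(n^{1/23})$. If $p=d$, the same holds with $\mathbb R^{2n}$ as the domain of $F$.*

*Proof* Put $k:=d-1$ and $\gamma:=\gamma_0/3$, and define

$$c_1:=\frac{2^{-k}}{C_0},\qquad\alpha:=\frac{c_1}{200d\rho},\qquad\varepsilon:=\frac{c_1\alpha}{200},\qquad\beta:=\frac1{50},\qquad B:=\frac{\rho\,p\,2^{-p-1}}{c_1\alpha}.$$

Then $\varepsilon=c/\rho$ for a constant $c>0$, and $B\eta=O(\rho^2\eta)\to0$. Since $\delta=1/3$, Proposition 4.3 applies with $\iota=0$. With the resulting $H$, put $g(x,w):=\langle w,H(x)\rangle/C_0$.

We have $|g|\le1$ on $\mathbb B$, so the operator norm of $\nabla^2g(z)$ is at most $d(d-1)\|z\|^{d-2}$. Since $\rho\ge d^2$, the function $F$ is convex on the stated domain.

Let $\psi\ge\operatorname{val}_F-\varepsilon$ be a relaxation of order $r$. For $x,y\in\mathcal Q$ and $\|u\|\le2$, consider the points $a:=(y/2,\alpha u)$ and $b:=(x/2,0)$ of $\mathbb B$. Put

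$$v_x:=\nabla F(b),\qquad\mu_x:=F(b)-\langle v_x,b\rangle-2\varepsilon,\qquad\tau_{y,u}:=g(a)+\rho(2^{-p}+2d\alpha^2).$$

Convexity gives $\mu_x=\operatorname{val}_F(v_x)-2\varepsilon<\psi(v_x)$. The bound $\|a\|^2\le\frac14+4\alpha^2\le1$ gives $\tau_{y,u}\ge F(a)$. Direct substitution yields

$$\tau_{y,u}-\langle v_x,a\rangle-\mu_x=2d\rho\alpha^2+2\varepsilon+\rho\,p\,2^{-p-1}\|x-y\|^2-c_1\alpha\langle u,H(x)-H(y)\rangle .$$

This is $c_1\alpha$ times the matrix (8). By Lemma 4.1, $r+2>\exp(n^{1/22})$. □

For $p=d=6$ and $\rho=n^\gamma$, the maximum and minimum of $F$ on the sphere have ratio $1+O(n^{-\gamma})$. Thus Theorem 3.3 fails for sextics with any constant greater than one in place of $6/5$.

Our last theorem shows that the polytope in Corollary 3.2 cannot be replaced by a ball, even though each individual $f(\cdot,u)$ remains admissible.

**Theorem 4.5** (Failure for cubic data indexed by a ball) *There is $\gamma>0$ such that, for all large $n$, there is a homogeneous cubic mapping $\Phi:\mathbb R^n\to\mathbb R^n$ with the following properties. On the unit ball of $\mathbb R^{2n}$, put*

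$$f((x,w),u):=3\|x\|^2+\langle u,\Phi(x)-w\rangle,\qquad F_s:=\max_{\|u\|\le s}f(\cdot,u).$$

(i) *For $\|u\|\le1$, the cubic $f(\cdot,u)$ is convex on the unit ball, and hence admissible.*

(ii) *Let $s=n^{-\gamma}$. Every SDP relaxation $\psi$ for $F_1$ with $\psi\ge\operatorname{val}_{F_s}-n^{-3\gamma}$ has order at least $\exp(n^{1/23})$. In particular, this holds if $\psi=\operatorname{val}_{F_1}$.*

*Proof* Take $k=3$, $\gamma:=\gamma_0/3$ and $\varepsilon:=n^{-3\gamma}$, and put

$$\alpha:=\frac{s}{16C_0},\qquad\beta:=\frac{2\varepsilon}\alpha,\qquad B:=\frac3{4\alpha}.$$

Then $\beta+2B\eta=O(n^{-2\gamma})$, whereas $\delta$ has order $n^{-3\gamma/2}$. Apply Proposition 4.3 with $\iota=1$, and put $\Phi:=H/C_0$. The Hessian of $\langle u,\Phi\rangle$ has operator norm at most $6\|u\|\|x\|$, which proves (i).

Let $\psi$ be as in (ii), of order $r$. For $x,y\in\mathcal Q$ and $\|u\|\le2$, put

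$$h:=f(\cdot,-su/2),\qquad a_x:=(x/2,\Phi(x/2)),\qquad b:=(y/2,0),$$

$$v_{y,u}:=\nabla h(b),\qquad\mu_{y,u}:=h(b)-\langle v_{y,u},b\rangle-2\varepsilon .$$

Both $a_x$ and $b$ lie in the unit ball. Since $h$ is convex there and $h\le F_s$, we have $\mu_{y,u}<\psi(v_{y,u})$. Moreover, $F_1(a_x)=h(a_x)$. Hence

$$\begin{aligned}F_1(a_x)-\langle v_{y,u},a_x\rangle-\mu_{y,u}&=2\varepsilon+\Delta_h(a_x,b)\\&=2\varepsilon+\tfrac34\|x-y\|^2-\alpha\langle u,H(x)-H(y)-DH(y)(x-y)\rangle .\end{aligned}$$

This is $\alpha$ times the matrix (8). Lemma 4.1 gives $r+2>\exp(n^{1/22})$. □

**Remark 4.1** Within the ball, the epigraph of $F_1$ is defined by the single second-order cone constraint $\|\Phi(x)-w\|\le\tau-3\|x\|^2$. The theorem therefore also applies to representations of cone-convex cubic constraints on a ball. The degree is the least possible, because convex quadratics are SOS-convex and are covered by Theorem 3.1 with an ellipsoidal index set.

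## 5 Concluding remarks

A dimension-free margin of $\rho$-convexity over the leading form guarantees stably exact SDP relaxations of polynomial size on a ball in degrees up to four, and in no higher degree. In degree four, the cone of sums of squares must in general be enlarged, but $O(\log\log n)$ auxiliary vectors suffice. When the index set is a ball, the guarantee of small exact relaxations for convex data ends at degree two.

The validity of our relaxation depends on the inequalities in Definition 2.2, which the SDP uses and does not verify. The constants $24$ and $6/5$ and the exponent $1/23$ have not been optimized. We have not determined whether *every* convex quartic, with no margin, has an exact SDP representation of polynomial size.

## References

1. Ahmadi, A.A., Parrilo, P.A.: A complete characterization of the gap between convexity and SOS-convexity. SIAM J. Optim. **23**, 811–833 (2013)
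2. Banach, S.: Über homogene Polynome in $(L^2)$. Studia Math. **7**, 36–44 (1938)
3. Bandeira, A.S., Kunisky, D., Wein, A.S.: Computational hardness of certifying bounds on constrained PCA problems. In: Proc. ITCS (2020)
4. Barak, B., Hopkins, S., Kelner, J., Kothari, P.K., Moitra, A., Potechin, A.: A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput. **48**, 687–735 (2019)
5. Blekherman, G.: Convex forms that are not sums of squares. arXiv:0910.0656 (2009)
6. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)
7. Cartis, C., Zhu, W.: When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697 (2026)
8. Chuong, T.D., Vicente-Pérez, J.: Conic relaxations for conic minimax convex polynomial programs with extensions and applications. J. Global Optim. (2025). https://doi.org/10.1007/s10898-025-01465-w
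9. Fawzi, H., Gouveia, J., Parrilo, P.A., Saunderson, J., Thomas, R.R.: Lifting for simplicity: concise descriptions of convex sets. SIAM Rev. **64**, 866–918 (2022)
10. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
11. Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. **122**, 21–64 (2010)
12. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)
13. Hopkins, S.B., Kothari, P.K., Potechin, A., Raghavendra, P., Schramm, T., Steurer, D.: The power of sum-of-squares for detecting hidden structures. In: Proc. FOCS (2017)
14. Jeyakumar, V., Li, G.: Exact conic programming relaxations for a class of convex polynomial cone programs. J. Optim. Theory Appl. **172**, 156–178 (2017)
15. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
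16. Lasserre, J.B.: Convexity in semialgebraic geometry and polynomial optimization. SIAM J. Optim. **19**, 1995–2014 (2009)
17. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. STOC (2015)
18. Mendel, M., Naor, A.: Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS **119**, 1–95 (2014)
19. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
20. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
21. Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. Commun. Math. Phys. **16**, 1–33 (1970)
22. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
23. Scherer, C.W., Hol, C.W.J.: Matrix sum-of-squares relaxations for robust semi-definite programs. Math. Program. **107**, 189–211 (2006)
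24. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
25. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
26. Stein, E.M.: Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton University Press (1970)
27. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
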